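# Large-System Limits of mBlock-StOMP and a Zero–One Law for Exact Recovery Under Growing Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** The mBlock-StOMP algorithm recovers block sparse signals by alternating thresholding with least-squares pruning. Its existing analysis treats noiseless ±1 signals and a fixed number of stages. We derive a uniquely solvable finite-dimensional recursion for its large-system limit, including the effect of pruning. The recursion holds for Gaussian or uniform spherical matrices, fixed block length, independent and identically distributed (i.i.d.) nonzero blocks with finite second moment, and independent noise, as long as the fitted supports occupy a fraction less than one of the measurements. It gives the exact false alarm and true discovery rates, and shows that the published chi-square law for false alarms fails from the second stage on. For thresholds that grow subexponentially with summable reciprocals, and with two stopping rules whose parameters avoid countable sets, the convergence is uniform over all stages. If, in addition, there is no noise and the block norms have a finite negative moment, the probability of exact recovery tends to zero or one, and the recursion determines which. In the latter case recovery takes $o(\log n)$ stages, where $n$ is the number of measurements.

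**Key words** Block sparse, compressed sensing, large-system limit, phase transition, support pruning

## 1 Introduction

We consider the recovery of $x\in\mathbb R^N$ from
$$y=\Phi x+w,\qquad \Phi\in\mathbb R^{n\times N},\quad n<N, \tag{1}$$
where $w$ is noise. The signal consists of $M=N/d$ blocks $x[1],\dots,x[M]\in\mathbb R^d$, of which $k$ are nonzero.

When $k$, $n$ and $N$ grow proportionally, precise phase transitions are available for mixed $\ell_2/\ell_1$ minimization [1] and for approximate message passing [2]. Greedy methods, such as block orthogonal matching pursuit [3] and subspace pursuit [4], are usually analyzed through coherence or restricted isometry. This gives sufficient conditions for recovery [5].

An exception is stagewise orthogonal matching pursuit (StOMP), whose large-system limit over a fixed number of stages was studied by Donoho, Tsaig, Drori and Starck [6]. Huang and Zhou extended that analysis to blocks [7]. Building on [8], they then added a pruning step, obtaining mBlock-StOMP, and stated large-system limits for noiseless ±1 signals [9].

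Two questions remain after [9]. First, its proof takes the blocks added at a stage to be the truly nonzero blocks that pass the threshold, so pruning is treated as perfect. The actual algorithm keeps some zero blocks and discards some nonzero ones, and a discarded block has already taken part in a fit. Second, a limit over finitely many stages does not decide whether $x$ is eventually recovered exactly.

Our contributions are the following.

1) We compute the limit of the actual algorithm, for general block distributions and with noise. Each least-squares fit requires one nonsingular linear system and one scalar equation (Theorem 1).

2) We obtain the exact false alarm and true discovery rates. The false alarm law in [9, Theorem 2] turns out to be incorrect at every stage after the first (Theorem 2).

3) With growing thresholds and two stopping rules with generic parameters, we prove convergence uniformly over all stages. Without noise, and under a negative moment condition, we obtain a necessary and sufficient condition for exact recovery (Theorem 3).

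The closest general theory is that of Celentano, Cheng, Pananjady and Verchand [10]. They establish state evolution for first-order and saddle point updates under regularity conditions, using a lifting to Hilbert space. Cui and Lu [11] analyze two successive risk minimizations on the same data. Our proof also passes to a Hilbert space. It uses Gaussian conditioning [12], [13], in a form close to the couplings of [14], [15], and the splitting of a matrix product into a Gaussian term and a correction, as in [16]. The new work lies in solving the unregularized fits on discontinuously chosen, non-nested supports, and in following the algorithm until its last missing block is found.

Section 2 describes the algorithm and the recursion. Section 3 states the theorems, Section 4 discusses the phase transition, and Section 5 concludes. Proofs are in the Appendix.

We write $|\cdot|$ for cardinality and for the norm in $\mathbb R^d$. For a set $A$ of blocks, $v_A$ and $\Phi_A$ are restrictions to $A$, $P_A$ is the projection onto the range of $\Phi_A$, and $P_A^\perp=\mathrm{Id}-P_A$. For a subspace $V$, $P_V$ is the projection onto $V$. The abbreviation w.h.p. means with probability tending to one.

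## 2 The Algorithm and Its Limit Recursion

### 2.1 Review of mBlock-StOMP

Fix thresholds $t_s>0$. Start from $I_0=\varnothing$, $x_0=0$, $r_0=y$, and put $\sigma_s^2=\|r_s\|^2/n$. Table I restates the procedure of [9], with the number of retained blocks rounded up.

**TABLE I. Stage $s$ of mBlock-StOMP**

1. *Matched filtering.* Compute $c=\Phi^Tr_{s-1}$.
2. *Thresholding.* Set $K_s=\{j:|c[j]|^2>t_s\sigma_{s-1}^2\}$. This set is disjoint from $I_{s-1}$. Stop if $K_s=\varnothing$ or $d|I_{s-1}\cup K_s|\ge n$.
3. *Retention fraction.* Let $\hat m$ and $\hat v$ be the empirical mean and variance of the entries of $c_{K_s}$. With $G\sim N(0,\mathrm{Id}_d)$, set
$$\hat\beta_s=\mathbb P_G\{|\hat m\mathbf 1+\sqrt{\hat v}\,G|^2>t_s\sigma_{s-1}^2\}. \tag{2}$$
4. *Pruning.* Let $\tilde x_s$ be the least-squares fit of $y$ on $I_{s-1}\cup K_s$. Let $J_s$ consist of the $\lceil\hat\beta_s|K_s|\rceil$ blocks of $K_s$ with the largest $|\tilde x_s[j]|$.
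5. *Update.* Set $I_s=I_{s-1}\cup J_s$, let $x_s$ be the least-squares fit on $I_s$, and set $r_s=y-\Phi x_s$.

After a stop, $I_s$, $x_s$ and $r_s$ keep their last values.

### 2.2 The Limit Recursion

We use the following problem suite throughout.

- The block length $d$ is fixed, $n/N\to\delta\in(0,1)$, and $k/n\to\rho$ with $0<d\rho<1$.
- The matrix $\Phi$ has i.i.d. $N(0,1/n)$ entries, or independent columns uniform on the unit sphere.
- The block support $T$ is a uniformly random set of size $k$. The nonzero blocks are i.i.d. with a law $\pi$ on $\mathbb R^d\setminus\{0\}$ of finite second moment.
- The objects $\Phi,x,w$ are independent, and $\|w\|/\sqrt n\to\gamma\ge0$ in probability.

Let $X$ have law $\pi$ with probability $d\delta\rho$ and be zero otherwise. Let $W_0,W_1,\dots$ be independent $N(0,\mathrm{Id}_d)$ vectors, independent of $X$. Let $\mathcal H$ be the space of square-integrable random vectors in $\mathbb R^d$, with
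$$\langle f,g\rangle=\mathbb E[f^Tg]/(d\delta).$$
Residuals are represented in $\mathcal H\oplus\mathbb R$, and $\Pi$ extracts the first component.

We number the fits by $u$. The trial fit of stage $s$ has $u=2s-1$, and its final fit has $u=2s$. The support of fit $u$ is an event $\mathcal A_u$ determined by $X,W_0,\dots,W_{u-1}$. Put $a_u=\mathbb P(\mathcal A_u)/\delta$.

Suppose $a_u<1$. Introduce real unknowns $p_i,\ell_i$ for $i<u$, and $\tau_u\ge0$. With $U=\sum_{i<u}p_iR_i$ and $L=\sum_{i<u}\ell_iR_i$, define
$$
\begin{aligned}
Z_u&=\sum_{i<u}p_iZ_i+\tau_uW_u,\\
E_u&=X1_{\mathcal A_u^c}-\frac{Z_u+\Pi L}{1-a_u}1_{\mathcal A_u},\\
R_u&=(1-a_u)(E_u,\gamma)+L.
\end{aligned} \tag{3}
$$
The unknowns are determined by
$$\langle R_u-U,R_i\rangle=0,\qquad \langle R_u-(E_u,\gamma),R_i\rangle=\langle E_u,Z_i\rangle\qquad(i<u), \tag{4}$$
$$\|R_u\|^2=\|U\|^2+\tau_u^2. \tag{5}$$
Since $W_u$ is independent of the past, (4) is a system of $2u$ linear equations in $(p,\ell)$ that does not involve $\tau_u$. The left side of (5) is $a_u\tau_u^2$ plus a term free of $\tau_u$, so (5) is linear in $\tau_u^2$. The limiting coefficient and matched filter output are
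$$\hat X_u=X-E_u,\qquad C_u=\Pi R_u+Z_u.$$

The supports follow Table I. Start with $\mathcal A_0=\varnothing$, which gives $R_0=(X,\gamma)$. Put $\bar\sigma_s=\|R_{2s}\|$ and
$$
\begin{aligned}
\mathcal K_s&=\{|C_{2s-2}|^2>t_s\bar\sigma_{s-1}^2\},&\mathcal A_{2s-1}&=\mathcal A_{2s-2}\cup\mathcal K_s,\\
\mathcal J_s&=\mathcal K_s\cap\{|\hat X_{2s-1}|>\theta_s\},&\mathcal A_{2s}&=\mathcal A_{2s-2}\cup\mathcal J_s.
\end{aligned} \tag{6}
$$
The cutoff $\theta_s$ is defined by $\mathbb P(\mathcal J_s)=\hat\beta_s^\infty\,\mathbb P(\mathcal K_s)$. Here $\hat\beta_s^\infty$ is (2) evaluated at $\bar\sigma_{s-1}$ and at the mean and variance of a uniformly chosen entry of $C_{2s-2}$, conditional on $\mathcal K_s$.

As an example, consider the first trial fit. We have $C_0=X+\bar\sigma_0W_0$. Put
$$m^2=\|X1_{\mathcal A_1^c}\|^2+\gamma^2,\quad \mu=\frac{\langle C_0,X1_{\mathcal A_1}\rangle}{m^2},\quad \omega^2=\frac{\|C_01_{\mathcal A_1}\|^2+\mu^2m^2}{1-a_1}.$$
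Equations (4)–(5) give $p_0=\bar\sigma_0^2/(\bar\sigma_0^2+\omega^2)$, $\ell_0=p_0(1+\mu)-(1-a_1)$ and $\tau_1=p_0\omega$. Hence
$$\hat X_1=\frac{p_0}{1-a_1}\,(C_0+\mu X+\omega W_1)\quad\text{on }\mathcal A_1.$$
Pruning therefore ranks candidates by their matched filter output plus a second observation of the signal, which has independent noise.

## 3 Theoretical Analysis of mBlock-StOMP

Define the state and its predicted limit by
$$h_s=\Big(\frac{|T\setminus I_s|}{n},\frac{d|I_s|}{n},\sigma_s^2,\frac{\|x-x_s\|^2}{n}\Big),$$
$$\bar h_s=\Big(\frac{\mathbb P(X\ne0,\mathcal A_{2s}^c)}{d\delta},a_{2s},\bar\sigma_s^2,\|E_{2s}\|^2\Big).$$
The state vector of [9] is a function of the first three components and $n/N$.

### 3.1 Main Results

**Theorem 1 (large-system limits).** The recursion is well defined through stage $S$ as long as $a_{2s-1}<1$ for all $s\le S$. More precisely, (4)–(5) have a unique solution, $\tau_u>0$, and each cutoff $\theta_s\in(0,\infty)$ is unique. In this case:

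1) The algorithm completes $S$ stages w.h.p., and $h_s\to\bar h_s$ in probability for $s\le S$.

2) The empirical law over $j$ of
$$\big(x[j],\ ((\Phi^Tr_{s-1})[j],\tilde x_s[j],x_s[j])_{1\le s\le S}\big)$$
converges weakly in probability to the law of $\big(X,(C_{2s-2},\hat X_{2s-1},\hat X_{2s})_{1\le s\le S}\big)$.

3) For $1\le s\le S$, both $\mathbb P(X\ne0,\mathcal A_{2s}^c)$ and $\mathbb P(X=0,\mathcal J_s)$ are positive. In particular, $x_S\ne x$ w.h.p., and pruning retains false alarms at every stage.

Let $\alpha_s$ and $\beta_s$ be the fractions of the zero and the nonzero blocks outside $I_{s-1}$, respectively, that enter $K_s$.

**Theorem 2 (false alarm and true discovery rates).** Suppose $a_{2i-1}<1$ for $1\le i<s$. Then, in probability,
$$\alpha_s\to\bar\alpha_s=\mathbb P(\mathcal K_s\mid X=0,\mathcal A_{2s-2}^c),\qquad \beta_s\to\mathbb P(\mathcal K_s\mid X\ne0,\mathcal A_{2s-2}^c).$$
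If $s\ge2$, there are $\eta>0$ and $\Lambda_0<\infty$, independent of $t_s$, such that
$$\bar\alpha_s\le\Lambda_0e^{-(1+\eta)t_s/2}. \tag{7}$$

By exchangeability and bounded convergence, the conditional probabilities used in [9] have the same limits as $\alpha_s$ and $\beta_s$. Theorem 2 of [9] asserts that $\bar\alpha_s=\mathbb P(\chi_d^2>t_s)$. This is $e^{-t_s/2+o(t_s)}$ as $t_s\to\infty$, so (7) rules out the chi-square law for every $s\ge2$.

To run the algorithm without a preset number of stages, fix $b,\kappa\in(0,1)$ and add two rules.

- **Budget rule.** Stop before the trial fit if $d|I_{s-1}\cup K_s|>bn$.
- **Progress rule.** Stop after stage $s$ if $\sigma_s>\kappa\sigma_{s-1}$.

We say that the recursion *survives* if
$$a_{2s-1}\le b\quad\text{and}\quad\bar\sigma_s\le\kappa\bar\sigma_{s-1}\qquad\text{for all }s\ge1. \tag{8}$$
Otherwise we freeze $\bar h_s$ at the first violation, in the same way as for the algorithm.

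Call $(b,\kappa)$ *regular* if $b$ differs from every $a_{2s-1}$ and from $\sup_sa_{2s}$, and $\kappa$ differs from every $\bar\sigma_s/\bar\sigma_{s-1}$. These numbers refer to the recursion without the two rules, for as long as it is defined. Regularity thus excludes only countably many values of each parameter.

**Theorem 3 (all stages and exact recovery).** Use the two rules with a regular pair $(b,\kappa)$, and suppose that
$$\sum_s1/t_s<\infty,\qquad\log t_s=o(s). \tag{9}$$

1) We have $\sup_{s\ge0}\|h_s-\bar h_s\|\to0$ in probability.

2) Suppose also that $w=0$ and $\int|z|^{-\nu}\pi(dz)<\infty$ for some $\nu>0$. Then
$$\mathbb P\{\text{the output equals }x\}\to\begin{cases}1,&\text{if the recursion survives},\\0,&\text{otherwise.}\end{cases}$$
In the first case the number $S_n$ of stages satisfies $S_n\to\infty$ and $S_n/\log n\to0$ in probability.

Condition (9) allows any finite list of initial thresholds, followed for example by $t_s=s^2$. The negative moment condition covers both the ±1 signals analyzed in [9] and the Gaussian signals simulated there.

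## 4 Performance Analysis by Phase Transition

Under the assumptions of Theorem 3, part 2, the success region of the phase diagram is given by (8). The curve predicted in [9] instead assumes that no false alarm enters the support, which Theorem 1 excludes.

The next result shows that success does occur. For long blocks it occurs arbitrarily close to the line $kd=n$, beyond which no fit on fewer than $n$ columns can equal $x$.

**Proposition 1 (long blocks).** Fix $\delta,\kappa\in(0,1)$ and $0<\varrho<b<1$. Let $w=0$ and $\rho=\varrho/d$, and let the nonzero entries be independent uniform signs. Take $t_1=3d/2$ and $t_s=d^2s^2$ for $s\ge2$. For every sufficiently large fixed $d$, mBlock-StOMP with the two rules outputs $x$ w.h.p.

The same limiting line is known for message passing with James–Stein shrinkage, while block soft thresholding does not reach it [2].

## 5 Conclusions

The large-system limit of mBlock-StOMP, including the dependence created by discarded blocks, is given by (3)–(6). With growing thresholds and regular stopping parameters, the recursion describes the whole run. For noiseless signals with a negative moment, it also decides exact recovery.

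We have not shown that the boundary of the success region is a single curve. Data-dependent thresholds, other matrix ensembles and the exact order of $S_n$ are also left open.

## Appendix

### A. Proof of Theorem 1

Let $\Gamma$ have i.i.d. $N(0,1/n)$ entries. We realize $\Phi$ as $\Gamma$ or as $\Gamma$ with normalized columns. The column norms tend to one uniformly, so $\|\Phi-\Gamma\|\to0$ in probability. The projections $P_A$ are the same for both matrices. Write $v\simeq v'$ if $\|v-v'\|/\sqrt n\to0$ in probability.

The first two bounds below are well known; see [17].

**Lemma 1.** Let $a<1$ and $\Lambda=2+\delta^{-1/2}$. There is $\lambda>0$ such that w.h.p.:

(i) $\|\Gamma\|,\|\Phi\|\le\Lambda$;

(ii) $\|\Gamma v\|,\|\Phi v\|\ge\lambda\|v\|$ for all $v$ with at most $an$ nonzero entries;

(iii) $\|P_A^\perp\Gamma x\|\ge\lambda\|x_{A^c}\|$ for all $A$ with $d|A|\le an$.

*Proof:* Part (i) follows from $\|\Gamma\|\to1+\delta^{-1/2}$. For the others we use $\mathbb P(\chi_m^2\le\eta m)\le(e\eta)^{m/2}$.

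For (ii), take a $(\lambda/\Lambda)$-net of the unit sphere on each support. The probability that some net point has $\|\Gamma v\|\le2\lambda$ is at most $2^N(3\Lambda/\lambda)^{an}(2\sqrt e\lambda)^n$. This tends to zero for small $\lambda$. Together with (i), it proves (ii) for $\Gamma$, and halving $\lambda$ covers $\Phi$.

For (iii), given $x$, the variable $n\|P_A^\perp\Gamma x\|^2$ has the law of $\|x_{A^c}\|^2\chi^2_{n-d|A|}$. Take a union bound over $A$, with $\lambda$ small. ∎

We next construct a limit of the matrix itself. Take $\mathcal H$ over the probability space generated by $X$ and independent $N(0,\mathrm{Id}_d)$ vectors $G_0,G_1,\dots$.

Choose an orthonormal basis $f_1,f_2,\dots$ such that $f_i$ depends only on $X,G_0,\dots,G_{i-1}$. To obtain one, choose bases of the successive orthogonal differences of these increasing subspaces and enumerate them diagonally. Put $\mathbf e_0=(0,1)$ and $\mathbf e_i=(f_i,0)$. Define a bounded operator $\mathsf Z:\mathcal H\oplus\mathbb R\to\mathcal H$ by $\mathsf Z\mathbf e_i=G_i$. The vectors $\mathsf ZR$ are centered, jointly Gaussian and independent of $X$, with
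$$\mathbb E[(\mathsf ZR)(\mathsf ZR')^T]=\langle R,R'\rangle\,\mathrm{Id}_d.$$
Finally, define
$$\Psi(f,z)=(f,z)+\mathsf Z^*f.$$

Suppose $g_0,g_1,\dots\in\mathbb R^N$ are independent standard Gaussian vectors, independent of $x$. For $f\in\mathcal H$, define $f^n\in\mathbb R^N$ by
$$f^n[j]=f(x[j],g_0[j],g_1[j],\dots).$$
An event $\mathcal A$ gives a set of blocks $\mathcal A^n$ in the same way. The law of large numbers, applied on $T$ and on $T^c$, gives $(f^n)^Tg^n/n\to\langle f,g\rangle$ and $|\mathcal A^n|/M\to\mathbb P(\mathcal A)$. Truncating $f$ also shows that for every $\eta>0$ there is $\varepsilon>0$ with
$$\max_{|B|\le\varepsilon M}\|f^n_B\|\le\eta\sqrt n\quad\text{w.h.p.} \tag{10}$$

Let $q_0=\sqrt n\,w/\|w\|$, or a fixed vector of norm $\sqrt n$ if $w=0$.

**Lemma 2.** The $g_i$ can be coupled with $\Phi$ so that the following holds. For each $f\in\mathcal H$ and $z\in\mathbb R$, the vectors $r=\Phi f^n+zq_0$ and $R=\Psi(f,z)$ satisfy
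$$\|r\|^2/n\to\|R\|^2\ \text{in probability},\qquad\Phi^Tr\simeq(\Pi R+\mathsf ZR)^n.$$

*Proof:* It suffices to treat $\Gamma$. Reveal $x$, $w$ and $g_0=\Gamma^Tq_0$. At step $i\ge1$, the vector $f_i^n$ is known. Put
$$F_i=\operatorname{span}(f_1^n,\dots,f_i^n),\qquad Q_{i-1}=\operatorname{span}(q_0,\dots,q_{i-1}).$$
Reveal $\Gamma f_i^n$, and let $q_i$ be $P_{Q_{i-1}}^\perp\Gamma f_i^n$ scaled to norm $\sqrt n$. If that vector vanishes, choose any direction orthogonal to $Q_{i-1}$. Then reveal $\Gamma^Tq_i$.

Each observation is linear in $\Gamma$ and is chosen using earlier observations. Also $\Gamma F_i\subset Q_i$. Gaussian conditioning therefore gives, after step $i$,
$$\Gamma=P_{Q_i}\Gamma+P_{Q_i}^\perp\Gamma'P_{F_i}^\perp, \tag{11}$$
where the first term is known and $\Gamma'$ is a copy of $\Gamma$ independent of the revealed data.

For the same reason, just before $\Gamma^Tq_i$ is revealed, $P_{F_i}^\perp\Gamma^Tq_i$ is conditionally standard Gaussian in $F_i^\perp$. Add an independent standard Gaussian vector in $F_i$, and call the sum $g_i$. It is standard Gaussian in $\mathbb R^N$ and independent of the past. We do this for $i\le\sqrt n$ and choose the remaining $g_i$ independently.

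Fix $i\geq1$. The vectors $f_l^n/\sqrt n$, $l\le i$, are asymptotically orthonormal. By (11) at step $i-1$, we get $q_i^T\Gamma f_i^n/n\to1$. Moreover, $q_i^T\Gamma f_l^n=0$ for $l<i$. Hence
$$\Gamma^Tq_i\simeq f_i^n+g_i.$$
Expanding $\Gamma f_i^n$ in $q_0,\dots,q_i$ now gives
$$\Gamma f_i^n\simeq q_i+\sum_{l<i}\langle G_l,f_i\rangle q_l.$$
Since $\langle G_l,f_i\rangle=0$ for $l\ge i$, these relations prove the lemma for finite combinations of basis vectors. The general case follows by density, using Lemma 1(i) and the law of large numbers for the approximation errors. ∎

**Lemma 3.** Let $\mathbb P(\mathcal A)<\delta$. There is a unique $\hat X$ vanishing off $\mathcal A$ that minimizes $\|\Psi(X-\hat X,\gamma)\|$. Call it the *limit fit* on $\mathcal A$, and put
$$E=X-\hat X,\qquad R=\Psi(E,\gamma),\qquad C=\Pi R+\mathsf ZR.$$
Then $C=0$ on $\mathcal A$. For every $\eta>0$ there is $\varepsilon>0$ such that w.h.p., for all $A$ with $|A\triangle\mathcal A^n|\le\varepsilon M$, the fit $\hat x$ on $A$ and its residual $r$ satisfy
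$$\|\hat x-\hat X^n\|+\|\Phi^Tr-C^n\|+\big|\|r\|-\sqrt n\|R\|\big|\le\eta\sqrt n.$$

*Proof:* Lemmas 1 and 2 imply
$$\|\Psi(f,0)\|\ge\lambda\|f\|\quad\text{whenever }f=0\text{ off }\mathcal A. \tag{12}$$
This gives existence and uniqueness. The normal equation is $C1_{\mathcal A}=0$.

Put $v=\hat X^n_A$. By (10), $\|v-\hat X^n\|/\sqrt n$ and $\|C^n_A\|/\sqrt n$ are uniformly small for small $\varepsilon$. Lemma 2 gives $\Phi^T(y-\Phi\hat X^n)\simeq C^n$. Thus
$$\|\hat x-v\|\le\lambda^{-2}\|\Phi_A^T(y-\Phi v)\|$$
is also uniformly small relative to $\sqrt n$. The remaining bounds follow from $\|\Phi\|\le\Lambda$ and Lemma 2. ∎

The next lemma reduces the limit fit to the finite system of Section 2.2.

**Lemma 4.** Suppose the limit fits on $\mathcal A_0,\dots,\mathcal A_{u-1}$ have the form (3), with $Z_i=\mathsf ZR_i$ and $\tau_i>0$. Let $\mathcal A$ belong to $\mathcal F=\sigma(X,W_0,\dots,W_{u-1})$, with $a=\mathbb P(\mathcal A)/\delta<1$. Then (4)–(5) have a unique solution for $\mathcal A_u=\mathcal A$, and it describes the limit fit on $\mathcal A$.

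If also $\mathbb P(\mathcal A\triangle\mathcal A_i)>0$ for all $i<u$ and $\mathbb P(X\ne0,\mathcal A^c)>0$, then $\tau_u>0$.

*Proof:* The $R_i$ are linearly independent because the $Z_i$ are. Let $V$ be their span. By (3), it is also the span of the $(E_i,\gamma)$.

If $Y\in V$, then $\Pi Y$ and $\mathsf ZY$ are $\mathcal F$-measurable. If $Y\perp V$, then $\mathsf ZY$ is independent of $\mathcal F$. Consequently, $\mathsf Z^*f\in V$ for every $\mathcal F$-measurable $f$, and
$$\langle1_{\mathcal A}\mathsf ZY,\mathsf ZY'\rangle=a\langle Y,Y'\rangle\qquad(Y,Y'\perp V). \tag{13}$$

*Form of the fit.* Define $\mathsf T$ on $V^\perp$ by $\mathsf TY=P_V^\perp\mathsf Z^*(1_{\mathcal A}\Pi Y)$. By (13) and the Cauchy–Schwarz inequality, $\|\mathsf T\|\le\sqrt a<1$.

Let $E,R,C$ be as in Lemma 3. Put $R^\perp=P_V^\perp R$ and $D=P_V^\perp(E,\gamma)$. Since $\Pi R=-\mathsf ZR$ on $\mathcal A$, (13) gives $\mathsf TR^\perp=-aR^\perp$. Since $E=X$ off $\mathcal A$, the difference $E-1_{\mathcal A}\Pi D$ is $\mathcal F$-measurable. Projecting $R=(E,\gamma)+\mathsf Z^*E$ onto $V^\perp$ therefore gives $R^\perp=(\mathrm{Id}+\mathsf T)D$. It follows that
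$$(\mathrm{Id}+\mathsf T)\big(R^\perp-(1-a)D\big)=0.$$
Hence $R=(1-a)(E,\gamma)+L$ for some $L\in V$.

Set $U=P_VR$, $\tau_u=\|R^\perp\|$ and $\tau_uW_u=\mathsf ZR^\perp$. When $\tau_u>0$, the vector $W_u$ is standard Gaussian and independent of $\mathcal F$. Otherwise it plays no role. The equation $C=0$ on $\mathcal A$ gives (3). The identities $U=P_VR$ and $R-(E,\gamma)=\mathsf Z^*E$ give (4) and (5).

*Uniqueness.* Let $U,L\in V$ now denote the differences between two solutions of (4). Put
$$f=-\frac{1_{\mathcal A}(\mathsf ZU+\Pi L)}{1-a},\qquad Y=(f,0).$$
As $\mathsf Z^*f\in V$, subtracting the two systems gives
$$L=U-(1-a)P_VY,\qquad\mathsf Z^*f=U-P_VY.$$
Therefore
$$(1-a)\|Y\|^2=-\langle U,\mathsf Z^*f\rangle-\langle L,Y\rangle=-\|U\|^2+(1-a)\|P_VY\|^2.$$
This forces $U=0$ and $Y\in V$. Then $\Psi(f,0)=Y+\mathsf Z^*f=0$, so $f=0$ by (12), and $L=0$. Equation (5) determines $\tau_u$ because $a<1$.

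*Positivity.* Suppose $\tau_u=0$. Then $D=0$, so $(E,\gamma)=\sum_im_i(E_i,\gamma)$ for some scalars $m_i$. By linearity, $C=\sum_im_iC_i$. The $m_i$ cannot all vanish, because $E=X$ off $\mathcal A$.

Let $i$ be the largest index with $m_i\ne0$. Given $X,W_0,\dots,W_{i-1}$, formula (3) shows that $C_i$ is a nondegenerate Gaussian off $\mathcal A_i$, and $E_i$ is a nondegenerate Gaussian on $\mathcal A_i$. Hence, almost surely, $C\ne0$ off $\mathcal A_i$ and $E\ne X$ on $\mathcal A_i$. But $C=0$ on $\mathcal A$ and $E=X$ off $\mathcal A$. Thus $\mathcal A=\mathcal A_i$ almost surely, a contradiction. ∎

We now prove Theorem 1 by induction on $s$. Let $\mathcal U_s=(\mathcal K_1\cup\dots\cup\mathcal K_s)^c$. We include in the induction the assertion that $\mathcal U_s$ meets both $\{X=0\}$ and $\{X\ne0\}$ with positive probability. The case $s=0$ follows from Lemma 2 and $R_0=(X,\gamma)$.

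The event $\mathcal U_{s-1}$ is determined by $X$ and the $W_i$ with $i<2s-2$. Given these variables, $C_{2s-2}$ is a nondegenerate Gaussian off $\mathcal A_{2s-2}$. Hence the threshold in (6) carries no atom, and $0<\hat\beta_s^\infty<1$. Also, each of $\mathcal U_{s-1}\cap\mathcal K_s$ and $\mathcal U_s$ meets both signal classes with positive probability. So $\mathcal A_{2s-1}$ differs from every earlier support, and Lemma 4 gives $\tau_{2s-1}>0$.

Given the past, $\hat X_{2s-1}$ is then a nondegenerate Gaussian on $\mathcal K_s$. Its norm has a continuous, strictly increasing distribution function on $[0,\infty)$, which determines $\theta_s$. Both the retained and the discarded part of $\mathcal U_{s-1}\cap\mathcal K_s\cap\{X=0\}$ have positive probability. Thus $\mathcal A_{2s}$ also differs from every earlier support, and Lemma 4 gives $\tau_{2s}>0$. This proves that the recursion is well defined, and proves part 3.

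For convergence, suppose $|I_{s-1}\triangle\mathcal A_{2s-2}^n|/M\to0$ in probability. Lemma 3 gives
$$\Phi^Tr_{s-1}\simeq C_{2s-2}^n,\qquad\sigma_{s-1}\to\bar\sigma_{s-1}.$$
Since the threshold carries no atom, $|K_s\triangle\mathcal K_s^n|/M\to0$. By (10), $\hat m$ and $\hat v$ converge, so $\hat\beta_s\to\hat\beta_s^\infty$. Lemma 3 next gives $\tilde x_s\simeq\hat X_{2s-1}^n$. The empirical pruning quantile therefore converges to $\theta_s$, and $|I_s\triangle\mathcal A_{2s}^n|/M\to0$.

This closes the induction. Lemma 3 and the law of large numbers give parts 1 and 2. ∎

### B. Proof of Theorem 2

The convergence of $K_s$ above uses only the earlier stages, and it gives both limits.

Let $s\ge2$ and $\mathcal N=\{X=0\}\cap\mathcal A_{2s-2}^c$. On $\mathcal N$, each $E_u$ with $u\le2s-2$ is either zero or the negative of a discarded coefficient. Its norm is thus at most $\max_{i<s}\theta_i$. By (3), $\Pi R_u$ is a linear combination of $E_0,\dots,E_u$. Hence $C_u-Z_u$ is bounded on $\mathcal N$.

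Off $\mathcal K_{s-1}$ we have $|C_{2s-4}|^2\le t_{s-1}\bar\sigma_{s-2}^2$, and on $\mathcal K_{s-1}$ we have $C_{2s-3}=0$. There is therefore a constant $\Lambda_1$, independent of $t_s$, such that
$$\mathbb P(\mathcal N\cap\mathcal K_s)\le\sum_{i\in\{2s-4,\,2s-3\}}\mathbb P\big\{|Z_i|\le\Lambda_1,\ |Z_{2s-2}|>\sqrt{t_s}\,\bar\sigma_{s-1}-\Lambda_1\big\}.$$

If $\mathcal A_i\subset\mathcal A_u$, the normal equation gives $\langle R_i,R_u\rangle=\|R_u\|^2>0$. Since
$$\mathcal A_{2s-4}\subset\mathcal A_{2s-2}\subset\mathcal A_{2s-3},$$
the vector $Z_{2s-2}$ is positively correlated with each $Z_i$ in the sum. Given $Z_i$ with $|Z_i|\le\Lambda_1$, it is Gaussian with bounded mean and coordinate variance strictly below $\bar\sigma_{s-1}^2$. The Gaussian tail bound and $\mathbb P(\mathcal N)>0$ give (7). ∎

### C. Proof of Theorem 3

We first show that projecting out a support chosen from the same matrix leaves a multiple of an approximate isometry on all small sets of blocks.

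**Lemma 5.** Let $a=\mathbb P(\mathcal A)/\delta\in(0,1)$. For every $\zeta>0$ there is $\varepsilon>0$ such that w.h.p.
$$\|\Phi_D^TP_I^\perp\Phi_D-(1-a)\mathrm{Id}\|\le\zeta$$
for all disjoint $I,D$ with $|I\triangle\mathcal A^n|\le\varepsilon M$ and $|D|\le\varepsilon M$.

*Proof:* It suffices to treat $\Gamma$. Let $\eta>0$ be small and put $\eta'=\sqrt{\eta\log(1/\eta)}$. Constants in $O(\cdot)$ depend only on $a,\delta,d$.

Choose $m$ and an event $\mathcal A'$ determined by $X,G_0,\dots,G_m$, with $\mathbb P(\mathcal A\triangle\mathcal A')<\eta$. Put $A=(\mathcal A')^n$. If $\varepsilon\le\eta$, then w.h.p. every $I$ in the statement satisfies $|I\triangle A|\le3\eta M$.

Condition on the first $m$ steps of Lemma 2, and use (11) with $Q=Q_m$ and $F=F_m$. The matrix $\Gamma'$ is independent of $A,Q,F$ and $P_Q\Gamma$. Apply (10) to the finitely many $f_i$ and $G_i$ with $i\le m$. For small $\varepsilon$, w.h.p.,
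$$\|P_Fv\|+\|P_Q\Gamma v\|\le\eta\|v\| \tag{14}$$
for every $v$ supported on at most $\varepsilon M$ blocks.

Fix $D$ with $|D|\le\varepsilon M$ and a unit vector $v$ supported on $D$. Let $\xi$ be the least-squares coefficient of $\Gamma'v$ on $\Gamma'_{A\setminus D}$. Put
$$z=\Gamma'(v-\xi),\qquad c=\Gamma'^Tz=c_D+c',$$
where $c'$ is supported outside $A\cup D$.

The variable $n\|z\|^2$ is chi-square with $n-d|A\setminus D|$ degrees of freedom. By rotational invariance, each of $\xi,z,c'$ has a uniform direction in its own space, and each of these spaces has dimension proportional to $n$. Concentration on the sphere gives the following, except with probability $e^{-\lambda_0n}$. The constant $\lambda_0>0$ does not depend on $\varepsilon,D,v$.

- We have $\|z\|^2=1-a+O(\eta)$.
- We have $\|P_F\xi\|+\|P_Q\Gamma\xi\|\le\eta\|\xi\|$, $\|P_Qz\|\le\eta\|z\|$ and $\|P_Fc'\|\le\eta\|c'\|$.
- On every set of at most $3\eta M$ blocks, the norms of $\xi$ and $c'$ are at most $O(\eta')$ times their full norms.

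The last item includes a union bound over the $\exp(O(\eta'^2n))$ such sets.

Take an $\eta$-net of unit vectors for each $D$. The total number of net points is $\exp(O(\varepsilon\log(1/(\varepsilon\eta))n))$. For small $\varepsilon$, the three items therefore hold w.h.p. at all of them. By Lemma 1 for $\Gamma'$, the norms of $\xi,z,c$ are all $O(1)$.

From (11),
$$\Gamma(v-\xi)-z=P_Q\Gamma(v-\xi)-P_Qz-P_Q^\perp\Gamma'P_F(v-\xi),$$
$$\Gamma^Tz-c=\Gamma^TP_Qz-P_Fc-P_F^\perp\Gamma'^TP_Qz.$$
Both sides have norm $O(\eta)$ in each identity, by (14) and the second item.

Now let $I$ be any admissible set disjoint from $D$. The vector $\xi_{I^c}$ is supported on $A\setminus I$, and $c_I=c'_{I\setminus A}$. Both have norm $O(\eta')$. Thus
$$\|\Gamma(v-\xi_I)-z\|=O(\eta'),\qquad\|P_Iz\|\le\lambda^{-1}\|\Gamma_I^Tz\|=O(\eta').$$
As $P_I^\perp\Gamma\xi_I=0$, we obtain $\|P_I^\perp\Gamma v-z\|=O(\eta')$. Hence $\|P_I^\perp\Gamma v\|^2=1-a+O(\eta')$. The bound $\|\Gamma\|\le\Lambda$ extends this from the nets to all unit vectors. Taking $\eta$ small proves the lemma. ∎

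The next lemma is deterministic.

**Lemma 6.** For $\mu\in(0,1]$ there is $\Lambda_2\ge2/\mu$, depending only on $\mu$, with the following property. Let $w=0$, $0<\zeta<1/\Lambda_2$, $B=T\setminus I_{s-1}\ne\varnothing$ and $D=B\cup K_s$. Suppose that
$$H=\Phi_D^TP_{I_{s-1}}^\perp\Phi_D\ \text{ satisfies }\ \|H-\mu\,\mathrm{Id}\|\le\zeta,\qquad t_s|B|\le\zeta^2n.$$
Then $K_s\ne\varnothing$, and carrying out stage $s$ gives $\sigma_s^2\le\Lambda_2\zeta\,\sigma_{s-1}^2$.

*Proof:* Write $K=K_s$, $J=J_s$, $\sigma=\sigma_{s-1}$ and $v=x_B$. Scale so that $\|v\|=1$. Constants in $O(\cdot)$ depend only on $\mu$. Since $r_{s-1}=P_{I_{s-1}}^\perp\Phi v$,
$$c_D=Hv,\qquad\|c_D-\mu v\|\le\zeta,\qquad\mu/2\le\|r_{s-1}\|^2\le2.$$
The blocks of $B\setminus K$ fail the threshold, so
$$\|c_{B\setminus K}\|^2\le t_s\sigma^2|B|\le2\zeta^2.$$
Hence $\|v_{B\setminus K}\|=O(\zeta)$ and $\|c_K\|\ge\mu/2$. In particular $K\neq\varnothing$. Also,
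$$t_s\sigma^2|K|\le t_s\sigma^2|B|+\|c_{K\setminus B}\|^2\le3\zeta^2. \tag{15}$$

Let $Y=|\hat m\mathbf 1+\sqrt{\hat v}\,G|^2$, so that $\mathbb EY=\|c_K\|^2/|K|$. For $z>0$,
$$\mathbb Ee^{-zY}=(1+2z\hat v)^{-d/2}\exp\Big(-\frac{zd\hat m^2}{1+2z\hat v}\Big)\le(1+2z\,\mathbb EY)^{-1/2}.$$
Markov's inequality with $z=1/(2\eta\,\mathbb EY)$ gives $\mathbb P(Y\le\eta\,\mathbb EY)\le\sqrt{e\eta}$. By (2) and (15), $1-\hat\beta_s=O(\zeta)$.

The trial coefficients on $K$ are $H_{KK}^{-1}c_K$, which is within $O(\zeta)$ of $v_K$. The discarded blocks are the smallest ones, and they number at most $(1-\hat\beta_s)|K|$. They therefore carry at most a fraction $1-\hat\beta_s$ of the squared norm of these coefficients. It follows that $\|v_{B\setminus J}\|^2=O(\zeta)$. Finally,
$$\|r_s\|^2\le\|P_{I_{s-1}}^\perp\Phi v_{B\setminus J}\|^2\le2\|v_{B\setminus J}\|^2=O(\zeta).\qquad∎$$

We now prove Theorem 3.

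*The recursion does not survive.* By Appendix A and regularity, the algorithm stops w.h.p. at the same finite stage as the recursion. Theorem 1 gives uniform convergence. It also shows that the output misses a positive fraction of $T$.

*The recursion survives: uniform convergence.* By Theorem 1 and regularity, the algorithm passes any fixed number of stages w.h.p. Put $\mathcal A=\bigcup_s\mathcal A_{2s}$ and $a=\mathbb P(\mathcal A)/\delta$. Regularity gives $0<a<b$.

On the event $\|\Phi\|\le\Lambda$, thresholding gives
$$|K_s|\le\Lambda^2n/t_s\qquad\text{for every }s. \tag{16}$$
Fix a small $\varepsilon>0$. By (9), for all sufficiently large fixed $s_0$, w.h.p.,
$$|I_{s_0}\triangle\mathcal A^n|+\sum_{s>s_0}|K_s|\le\varepsilon M. \tag{17}$$
All later supports, including trial supports, are then within $\varepsilon M$ blocks of $\mathcal A^n$. In particular, the budget rule never applies.

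Given $\eta>0$, choose $\varepsilon$ using Lemma 3. Then w.h.p. all $h_s$ with $s\ge s_0$ lie within $\eta$ of one deterministic vector, determined by the limit fit on $\mathcal A$. By Theorem 1, the same holds for every $\bar h_s$ with $s\ge s_0$. Theorem 1 also handles $s<s_0$. This proves part 1.

*The recursion survives: exact recovery.* Let $w=0$. Lemma 1(iii), the relation $\Phi x\simeq\Gamma x$ and Appendix A give
$$\lambda\|X1_{\mathcal A_{2s}^c}\|\le\bar\sigma_s\le\kappa^s\bar\sigma_0.$$
Thus $\{X\ne0\}\subset\mathcal A$ almost surely. By (17), the sets $B_s=T\setminus I_s$ have at most $\varepsilon M$ blocks for $s\ge s_0$.

Put $\mu=1-a$ and choose $\zeta$ with $\Lambda_2\zeta\le\kappa^2$. Take $\varepsilon$ so small that Lemma 5 applies with $2\varepsilon$. The matrix condition in Lemma 6 then holds at every stage after $s_0$. Also, $\|x_{B_s}\|^2\le2n\sigma_s^2/\mu$ for $s\ge s_0$. Hölder's inequality gives, w.h.p. for all these $s$,
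$$\frac{|B_s|}{n}\le\Big(\frac{\|x_{B_s}\|^2}{n}\Big)^{\nu/(2+\nu)}\Big(\frac1n\sum_{j\in T}|x[j]|^{-\nu}\Big)^{2/(2+\nu)}\le\Lambda_3\,\sigma_s^{2\nu/(2+\nu)}. \tag{18}$$
The constant $\Lambda_3$ does not depend on $\zeta$ or $s_0$.

Since $\log t_s=o(s)$, we may increase $s_0$ so that, for every $s\ge s_0$, (18) and $\sigma_s\le2\kappa^s\bar\sigma_0$ imply $t_{s+1}|B_s|\le\zeta^2n$. This bound on $\sigma_s$ holds w.h.p. at $s=s_0$. By induction and Lemma 6, as long as $B_s\ne\varnothing$, the next stage is carried out and
$$\sigma_{s+1}^2\le\Lambda_2\zeta\,\sigma_s^2\le\kappa^2\sigma_s^2.$$
No stopping rule interrupts this process. By (18), $|B_s|<1$ after at most
$$s_0+1+O\Big(\frac{\log n}{\log(1/(\Lambda_2\zeta))}\Big)$$
stages, with an implied constant independent of $\zeta$.

At that point $T\subset I_s$ and $\Phi_{I_s}$ is injective. Hence $x_s=x$, the residual is zero, and the algorithm stops. As $\zeta$ is arbitrary, $S_n/\log n\to0$ in probability. We have already seen that $S_n\to\infty$. ∎

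### D. Proof of Proposition 1

All constants in this proof are independent of $d$, and $n\to\infty$ after $d$ is fixed.

Here $\bar\sigma_0^2=\varrho$ and $C_0=X+\sqrt\varrho\,W_0$. The quantity $|C_0|^2/d$ concentrates at $\varrho$ when $X=0$, and at $1+\varrho$ otherwise. The threshold $3\varrho/2$ lies strictly between these values. Thus $\mathcal K_1$ differs from $\{X\ne0\}$ with probability $O(e^{-\lambda_0d})$ for some $\lambda_0>0$.

The limiting mean in (2) is zero by symmetry, and the limiting variance tends to $1+\varrho$ as $d\to\infty$. After decreasing $\lambda_0$, we get $1-\hat\beta_1^\infty=O(e^{-\lambda_0d})$. For large $d$, Appendix A therefore gives, w.h.p.,
$$|I_1\triangle T|=O(e^{-\lambda_0d}M),\qquad\sigma_1^2\le\Lambda^2d|T\setminus I_1|/n=O(e^{-\lambda_0d}),$$
and neither rule applies at stage 1. By (16), $\sum_{s\ge2}|K_s|=O(M/d)$, so the budget rule never applies later.

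Put $\mu=1-\varrho$ and fix $\zeta$ with $\Lambda_2\zeta\le\kappa^2$. Condition on $T$, and consider fixed disjoint sets $I,D$ with $|I\triangle T|,|D|=O(M/d)$. The matrix $n\Gamma_D^TP_I^\perp\Gamma_D$ is Wishart, with dimension $O(n/d)$ and $(\mu+O(1/d))n$ degrees of freedom.

For large $d$, the standard Gaussian singular value bounds give
$$\|\Gamma_D^TP_I^\perp\Gamma_D-\mu\,\mathrm{Id}\|\le\zeta/2,$$
except with probability $2e^{-\lambda_1n}$, where $\lambda_1>0$. There are at most $4^M=\exp(O(n/d))$ pairs $(I,D)$. For large $d$, the matrix condition in Lemma 6 thus holds w.h.p. at all stages $s\ge2$.

For sign signals, $|B_s|=\|x_{B_s}\|^2/d\le2n\sigma_s^2/(\mu d)$. As long as $\sigma_s\le\kappa^{s-1}\sigma_1$, we therefore have
$$t_{s+1}|B_s|/n=O\big(d(s+1)^2e^{-\lambda_0d}\kappa^{2(s-1)}\big)\le\zeta^2$$
for large $d$, uniformly in $s\ge1$. Lemma 6 applies inductively until $B_s$ is empty, and then $x_s=x$. ∎
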